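# On Multi-Cause Causal Inference with Partial Experiments: Examples, Impossibility, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Amour (2019) showed that observational data do not nonparametrically identify the joint effect of $m$ confounded causes, even when their factor model is known. We determine how much experimentation this impossibility survives. Suppose that all propensities lie in $[\varepsilon,1-\varepsilon]$ and that every experiment on at most $r$ causes is available. The worst-case ignorance region passes from almost the whole unit interval to almost a point at $r=(1-2\varepsilon)m$, over a window of order exactly $m^{1/3}$. We prove closed-form bounds for arbitrary cause-specific propensity ranges, and find what can be learned below the threshold. In a Gaussian factor model, by contrast, single-cause experiments leave an explicit amount of ignorance, and two-cause experiments remove it in the limit.

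## 1 INTRODUCTION

When many causes share an unobserved confounder, their joint distribution carries information about that confounder. D'Amour (2019) showed that this information does not determine the effect of setting all the causes at once. The obstacle remains when the factor model is identified, and when the confounder can be estimated consistently.

An investigator can often do more than observe. A geneticist who cannot set a thousand genes simultaneously may still be able to knock out any one, two or fifty of them. Each such experiment reweights the confounder in a different way, so one might hope that small experiments, taken together, nearly determine the joint effect.

In this paper, we measure how far that hope goes. We give the investigator the true factor model and the exact results of all experiments on at most $r$ causes, and we study the width of the remaining ignorance region.

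We begin with a Gaussian factor model, where the limiting width can be computed for every $r$. Single-cause experiments recover exactly the contribution of units whose confounder is within $\sqrt2$ noise standard deviations of the mean target level. Two-cause experiments recover everything.

Our main theorem shows that the general situation is much worse. If the probability that cause $j$ takes its target value lies in $[\ell_j,h_j]$, then the critical experiment size is

$$R=\sum_{j=1}^m\frac{h_j-\ell_j}{h_j+\ell_j}.$$

Somewhat below $R$, there is a model in which the outcome is a fair coin in every available experiment, while its mean under the joint intervention can be almost anything. Somewhat above $R$, an explicit linear combination of experimental results nearly equals that mean in every model. We find the exact order of the window between these regimes. Finally, we show that every factor model obeying the bounds is exponentially close to one with the same obstruction.

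## 2 RELATED WORK

The multi-cause approach is developed by Wang and Blei (2019). Following the critique of D'Amour (2019), identification has been restored using auxiliary variables or null treatments (Miao et al., 2023), or parametric outcome models (Saha et al., 2026). Zheng et al. (2025) develop sensitivity analysis for this setting. We leave the outcome model unrestricted and add experiments.

The closest work concerns learning joint interventions from smaller ones. Lee et al. (2019) give a graphical criterion for exact identification. Saengkyongam and Silva (2020) and Kekić et al. (2025) show by example that single-variable experiments are insufficient in general, and then obtain identification under additivity assumptions. Jeunen et al. (2022) study the reverse direction. Bounds for a given discrete model can be computed by polynomial programming (Duarte et al., 2024), which Maringgele and Etesami (2026) use to select experiments. These works do not determine how the width depends on the experiment size, the number of causes and the strength of confounding.

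Our tools come from approximation theory. We borrow from population recovery the idea of bounding a linear program through an analytic function (Moitra and Saks, 2013; Polyanskiy et al., 2017). When all propensity ranges coincide, our problem reduces to one variable. It is then related to polynomials with a prescribed zero (Lachance et al., 1979) and to extremal polynomials on discrete sets (Kuijlaars and Van Assche, 1999). Cube-root windows are known for powers of a single Blaschke factor (Borichev et al., 2024). Our binary example is a direct application of the incomplete polynomials of Lorentz (1977).

## 3 NOTATION AND PRELIMINARIES

Let $U$ be a latent confounder with values in an arbitrary space. The causes $A=(A^{(1)},\dots,A^{(m)})$ are generated independently given $U$, and the outcome is

$$Y:=\mathrm{Bern}(f(U,A)).$$

We call the law of $(U,A)$ the *factor model*. The *outcome model* $f$ is any measurable function with values in $[0,1]$. The causes are discrete except in Section 5.

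Fix a target vector $a$. The estimand is

$$\theta=P(Y=1\mid do(A=a))=E f(U,a).$$

Write $p_j(u)=P(A^{(j)}=a^{(j)}\mid U=u)$ and $p=(p_1,\dots,p_m)$. For a vector $x$ and a set $T\subseteq\{1,\dots,m\}$, write $x_T=\prod_{j\in T}x_j$.

We use two classical inequalities, due to Nikolskii and Bernstein. For a polynomial $Q$ of degree at most $D$ and an interval $I$,

$$\max_I|Q|\le\frac{(D+1)^2}{|I|}\int_I|Q|,\qquad \max_{|z|\le1}|Q(z)|\le3^D\max_{[-1,1]}|Q|.\tag{1}$$

The letter $C$ denotes constants that do not depend on $m$ and may change from line to line.

## 4 PARTIAL EXPERIMENTS AND MULTIPLE CAUSES

**Definition 1.** For $0\le r<m$, the *order-$r$ data* are the distributions of $(A,Y)$ under all interventions that set at most $r$ causes, including the empty intervention. For a given factor model, the *width* $w_r$ is the largest difference in $\theta$ between two outcome models with the same order-$r$ data.

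The function $f(\cdot,a)$ enters these data only through the numbers

$$y_T=E[f(U,a)\,p_T(U)],\qquad |T|\ge m-r.$$

Here $y_T$ is the probability that $A=a$ and $Y=1$ when the causes outside $T$ are set to their targets. We therefore consider the space of multilinear polynomials

$$\mathcal F_r=\operatorname{span}\{x_T:|T|\ge m-r\}.$$

**Proposition 1.** *We have*

$$w_r=\min_{F\in\mathcal F_r}E|1-F(p(U))|=\max_g E\,g(U),\tag{2}$$

*where the maximum is over functions with $|g|\le1$ and $E[g\,p_T]=0$ for all $|T|\ge m-r$. Moreover, every $\theta\in[(1-w_r)/2,(1+w_r)/2]$ is compatible with data in which $Y$ is a fair coin, independent of $A$, in every experiment.*

*Proof.* The second equality is Hahn–Banach duality in $L^1$. If $f$ and $f'$ give the same data, then $g=f(\cdot,a)-f'(\cdot,a)$ is feasible, so $w_r$ is at most the maximum.

Conversely, take a maximizer $g$ and $t\in[-1,1]$. Set $f(u,a)=(1+tg(u))/2$, and set $f=1/2$ at all other cause vectors. The data are those of $f\equiv1/2$, while $\theta=(1+tEg)/2$. ∎

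Comparison with $F=0$ shows that a minimizer in (2) satisfies $E|F(p(U))|\le2$.

## 5 SINGLE-CAUSE EXPERIMENTS ARE INSUFFICIENT

### 5.1 Setup

Consider the factor model from the first counterexample of D'Amour (2019), with equal loadings and equal noise variances. After rescaling,

$$A^{(j)}:=U+\epsilon_j,\qquad \epsilon_j\sim N(0,1)\text{ independently},$$

where $U$ has a fixed normal density $\varphi$. We now read $p_j$ as a density.

The data determine $y_T$ for almost every $a$, so (2) bounds the width at almost every target. These bounds are attained simultaneously. To see this, choose minimizers $F_a$ measurably in $a$ and put $g(u,a)=\operatorname{sign}(1-F_a(p(u)))$. The function inside the sign is analytic in $u$ and tends to $1$ at infinity, so its zero set is null. The first-order condition for $F_a$ then says that $g(\cdot,a)$ is a maximizer in (2). We thus take (2) as the definition of $w_r$ at $a$.

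**Theorem 1.** *Let $m\to\infty$ along targets with uniformly bounded entries, a fixed mean $\bar a$, and distinct pairwise sums $a^{(i)}+a^{(j)}$, $i<j$. Then*

$$w_0\to1,\qquad w_1\to P(|U-\bar a|>\sqrt2),\qquad w_2\to0.$$

The distinctness condition holds for almost every target. We prove the theorem from two supporting propositions. By translation, assume $\bar a=0$. If $\bar a_T$ is the mean of the target over $T$, then

$$p_T(u)\propto\exp\{-|T|(u-\bar a_T)^2/2\}.$$

### 5.2 What the Experiments Recover

**Proposition 2.** *We have $\limsup w_1\le P(|U|>\sqrt2)$ and $w_2\to0$.*

*Proof.* Let $r\in\{1,2\}$ and $n=m-r$, and let $g$ be a maximizer in (2). Define the entire function

$$H(z)=\sqrt{\frac n{2\pi}}\int g(u)\varphi(u)e^{-n(z-u)^2/2}\,du.$$

Then $\int_{\mathbb R}H=w_r$. On the real line, $|H|$ is bounded by the density of $U+N(0,1/n)$. These densities are uniformly bounded and converge to $\varphi$ in $L^1$.

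In the complex plane, $|H(z)|\le Ce^{n(\operatorname{Im}z)^2/2}$, and so

$$|H(z)e^{nz^2/4}|\le Ce^{n|z|^2/4}.$$

Also, $H$ vanishes at the $\binom mr$ distinct points $\bar a_T$ with $|T|=n$, all of which are $O(1/m)$. Divide by the Blaschke factors for these zeros in a disc of radius $b$ and apply the maximum principle. For real $|x|<b$, this gives

$$|H(x)|\le Ce^{n(b^2-x^2)/4}\big(|x|/b+o(1)\big)^{\binom mr}.$$

For $r=2$, the bound tends to zero for every $b$. For $r=1$, take $b=\sqrt2$ and put $y=x^2/2<1$. The bound tends to zero because $ye^{1-y}<1$. Integrating over $x$ proves both claims. ∎

### 5.3 What the Experiments Miss

We use the restricted-range inequality of Mhaskar and Saff (1985). If $\deg Q\le D$, then $|Q(x)|e^{-Dx^2}$ attains its maximum over $\mathbb R$ in $[-1,1]$. For $|x|\ge1+\delta$, it is at most $e^{-c_\delta D}$ times that maximum, where $c_\delta>0$.

**Proposition 3.** *For every compact $K\subset\{|u|>\sqrt2\}$, uniformly over $F\in\mathcal F_1$,*

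$$\max_{u\in K}|F(p(u))|\le o(1)\,E|F(p(U))|.$$

*Proof.* Put $n=m-1$ and write

$$F(p(u))=e^{-nu^2/2}\Psi(u),\qquad \Psi(u)=\Psi_0(u)+\gamma e^{-u^2/2},$$

where $\Psi_0$ is a linear combination of the functions $e^{-a^{(j)}u}$. Normalize so that $\max_{|z|\le1}|\Psi|=1$. Then $|\Psi^{(k)}(0)|\le k!$. We will show that $\Psi$ is very close to a polynomial of degree slightly above $m$.

*Step 1: the coefficient $\gamma$.* Let $N\in\{m,m+1\}$ be even. The operator $\partial^{N-m}\prod_j(\partial+a^{(j)})$ annihilates $\Psi_0$. Applied to $\Psi$ and evaluated at $0$, it gives a number of modulus at most $C^mm^m$. Since $e^{-u^2/2}=Ee^{iZu}$ for standard normal $Z$, this number is

$$\pm\gamma\,E\Big[Z^N\prod_j(1-ia^{(j)}/Z)\Big].$$

On $|Z|\ge\sqrt m/4$, the product has modulus at least one. Its argument is $-\sum_j\arctan(a^{(j)}/Z)=O(m^{-1/2})$, because $\sum_ja^{(j)}=0$. Its real part is therefore at least $1/2$ for large $m$.

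On $|Z|<\sqrt m/4$, the integrand has modulus at most $(\sqrt m/4+C)^N$. This is negligible compared with $EZ^N\ge(N/e)^{N/2}$. Hence $|\gamma|\le C^mm^{m/2}$.

*Step 2: the Taylor tail.* The $k$th derivative of $e^{-u^2/2}$ at $0$ has modulus at most $k^{k/2}$. Thus $|\Psi_0^{(k)}(0)|\le C^mm^m$ for $k<m$.

The series $\sum_k\Psi_0^{(k)}(0)t^k$ is a polynomial of degree less than $m$ divided by $\prod_j(1+a^{(j)}t)$. The numerator is determined by the first $m$ terms of the series, so its coefficients are at most $C^mm^m$. Cauchy's estimate on a small fixed circle gives $|\Psi_0^{(k)}(0)|\le C^km^m$ for $k\ge m$. Consequently,

$$|\Psi^{(k)}(0)|/k!\le C^kk^{-(k-m)/2}\qquad(k\ge m).$$

Fix $\eta>0$, and let $Q$ be the Taylor polynomial of $\Psi$ of degree $D=\lceil(1+\eta)m\rceil$. Then $|\Psi-Q|\le m^{-\Omega(m)}$ on each fixed disc.

*Step 3: restricted range.* Let $S=\max_{\mathbb R}|Q(u)|e^{-nu^2/2}$. By the second inequality in (1), $S\ge C^{-m}$. The Taylor error is therefore at most $m^{-\Omega(m)}S$.

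The maximum $S$ is attained in $|u|\le\sqrt{2D/n}$. On an interval of length $1/m$ around the maximizer, the Gaussian weight varies by a bounded factor and $\varphi$ is bounded below. The first inequality in (1), after absorbing the Taylor error, gives $S\le Cm^3E|F(p(U))|$.

If $\eta$ is small enough, the restricted-range inequality bounds $|F(p(u))|$ on $K$ by $e^{-\Omega(m)}S$. ∎

### 5.4 Proof of Theorem 1

Proposition 2 gives the upper bounds. For $r=1$, Proposition 3 shows that the minimizers in (2) tend to zero on $|u|>\sqrt2$, and Fatou's lemma gives the matching lower bound. For $r=0$, a minimizer has the form $\gamma e^{-mu^2/2}$ with $\gamma=O(\sqrt m)$. It tends to zero for every $u\ne0$, so $w_0\to1$. ∎

## 6 STRICT OVERLAP IS INSUFFICIENT

### 6.1 The Critical Experiment Size

We now return to discrete causes and allow any factor model with bounded propensities.

**Assumption 1.** For given constants $0<\ell_j<h_j<1$, we have $\ell_j\le p_j(U)\le h_j$ almost surely for each $j$.

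Let $W_r$ be the supremum of $w_r$ over these factor models, and put

$$\rho_j=\frac{h_j-\ell_j}{h_j+\ell_j},\qquad R=\sum_j\rho_j,\qquad V=\sum_j\rho_j(1-\rho_j^2).$$

**Theorem 2.** *The supremum $W_r$ is attained with binary causes and a finite confounder, and the following hold.*

1. *For all $0\le r<m$ and $s>0$,*

$$\tanh\Big(\sum_j\operatorname{artanh}(\rho_j\tanh s)-rs\Big)\le W_r\le\exp\Big(\sum_j\operatorname{arsinh}(\rho_j\sinh s)-(r+1)s\Big).\tag{3}$$

2. *Along any sequence of problems with $V\to\infty$,*

$$W_r\to0\quad\text{if and only if}\quad (r-R)/V^{1/3}\to+\infty.$$

*If instead $(r-R)/V^{1/3}\to-\infty$, then $W_r\to1$.*

For propensities in $[\varepsilon,1-\varepsilon]$, we have $R=(1-2\varepsilon)m$, and $V$ is proportional to $m$. For instance, let $m=1000$ and $\varepsilon=0.1$. Taking $s=0.25$ and $s=0.4$ in (3) gives

$$W_{780}>0.99,\qquad W_{820}<0.01.$$

We first give an example in which a scalar confounder already forces $r$ to be linear in $m$. We then prove four supporting propositions, and assemble them at the end of the section.

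### 6.2 A Binary Example

We modify the second counterexample of D'Amour (2019) by making its confounder continuous.

**Proposition 4.** *Let $U$ be uniform on $[\ell,h]\subset(0,1)$, let the causes be independent $\mathrm{Bern}(U)$ variables given $U$, and let $a=(1,\dots,1)$. If $r/m\to t\in(0,1)$, then*

$$w_r\to P\big(U<(1-t)^2h\big).$$

*Proof.* With $x=u/h$, the functions $F(p(u))$ form the span of $x^{m-r},\dots,x^m$. For $0<\lambda<1$, let $\mathcal I_m=\operatorname{span}\{x^k:\lambda m\le k\le m\}$. We use two known facts (Lorentz, 1977; Saff and Varga, 1978; von Golitschek, 1980; see Saff and Totik, 1997).

- If $\chi$ is continuous on $[0,1]$ and vanishes on $[0,\lambda^2]$, its uniform distance from $\mathcal I_m$ tends to zero.
- For $0\le x<\lambda^2$, there is $c>0$ such that $|Q(x)|\le e^{-cm}\max_{[\lambda^2,1]}|Q|$ for all $Q\in\mathcal I_m$.

For the upper bound, apply the first fact with $\lambda$ slightly above $1-t$. Choose $0\le\chi\le1$ close in $L^1$ to the indicator of $(\lambda^2,1]$.

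For the lower bound, we may assume $(1-t)^2h>\ell$. Take $\lambda$ slightly below $1-t$. By (1), the minimizers in (2) are $O(m^2)$ on $[\lambda^2,1]$. By the second fact, they tend to zero on $[0,\lambda^2)$. Apply Fatou's lemma and let $\lambda\uparrow1-t$. ∎

For propensities in $[0.1,0.9]$, this example requires experiments on two thirds of the causes. The worst case requires four fifths.

### 6.3 Reduction to a Box

Let $\mathcal B=\prod_j[\ell_j,h_j]$, and let $\|\cdot\|$ be the supremum norm on $\mathcal B$. A multilinear polynomial attains this norm at a vertex.

**Proposition 5.** *We have $W_r=\min_{F\in\mathcal F_r}\|1-F\|$. This value is attained by a model with binary causes in which $U$ is a vertex of $\mathcal B$.*

*Proof.* By (2), the minimum is an upper bound for every $w_r$. By duality on the vertices, there is a signed measure $\mu$ of total variation one that annihilates $\mathcal F_r$ and whose total mass equals the minimum.

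Draw $U$ from $|\mu|$, and give the binary causes the propensities $p(U)=U$. For every $F\in\mathcal F_r$,

$$E|1-F(U)|\ge\int(1-F)\,d\mu=\int d\mu.\qquad∎$$

### 6.4 Below the Threshold

The next inequality is the main step. It says that every bounded element of $\mathcal F_r$ is small at vertices where too many propensities are low.

**Proposition 6.** *Let $v$ be a vertex of $\mathcal B$, and let $L=\{j:v_j=\ell_j\}$. For all $F\in\mathcal F_r$ and $s>0$,*

$$|F(v)|\le\|F\|\exp\Big(2rs-2\sum_{j\in L}\operatorname{artanh}(\rho_j\tanh s)\Big).$$

*Proof.* The bound is trivial if $|L|\le r$. Otherwise, fixing the coordinates outside $L$ leaves a polynomial whose monomials have degree at least $|L|-r$. It therefore suffices to treat $v=\ell=(\ell_1,\dots,\ell_m)$.

Put $\tau=\tanh s$ and $B(z)=(1-z)/(1+z)$. Define the complex weights

$$\alpha_j(z)=\frac{(1-\tau^2)(1+\rho_jz)^2}{(1-\rho_j^2\tau^2)(1+z)^2},\qquad \beta_j(z)=\frac{(1-\rho_j^2)(\tau^2-z^2)}{(1-\rho_j^2\tau^2)(1+z)^2}.$$

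They have three properties.

(a) On the imaginary axis, $|\alpha_j|+|\beta_j|=1$. This follows from the identity

$$(1-\tau^2)(1+\rho_j^2y^2)+(1-\rho_j^2)(\tau^2+y^2)=(1-\rho_j^2\tau^2)(1+y^2).$$

(b) We have $\ell_j\alpha_j(1)+h_j\beta_j(1)=0$, because $\ell_j/h_j=(1-\rho_j)/(1+\rho_j)$.

(c) We have $\beta_j(\tau)=0$ and $\alpha_j(\tau)=B(\tau)/B(\rho_j\tau)$.

Summing over vertices $x$, define

$$\Phi_F(z)=\sum_xF(x)\prod_{j:x_j=\ell_j}\alpha_j(z)\prod_{j:x_j=h_j}\beta_j(z).$$

This rational function is finite at infinity and has no pole other than $-1$. By (a), $|\Phi_F|\le\|F\|$ on the imaginary axis.

For the monomial $F=x_T$, we have

$$\Phi_F=\prod_{j\in T}(\ell_j\alpha_j+h_j\beta_j)\prod_{j\notin T}(\alpha_j+\beta_j).$$

By (b), $\Phi_F$ therefore vanishes to order at least $m-r$ at $z=1$ for every $F\in\mathcal F_r$. Since $|B|=1$ on the imaginary axis, the maximum principle shows that

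$$\Phi_F/B^{m-r}\text{ is analytic and bounded by }\|F\|\text{ on }\operatorname{Re}z\ge0.\tag{4}$$

Evaluating at $z=\tau$ and using (c), we obtain

$$|F(\ell)|\le\|F\|\,B(\tau)^{-r}\prod_jB(\rho_j\tau).$$

Substituting $B(t)=e^{-2\operatorname{artanh}t}$ completes the proof. ∎

### 6.5 Above the Threshold

**Proposition 7.** *For every $s>0$, there is an explicit $F\in\mathcal F_r$ such that $\|1-F\|$ is at most the right side of (3).*

*Proof.* Define $\sigma_j$ by $\sinh\sigma_j=\rho_j\sinh s$, and put $q=e^{-s}$ and $c_j=e^{-\sigma_j}$. Let $g_j(\zeta;x_j)$ be the affine function of $x_j$ with

$$g_j(\zeta;\ell_j)=\frac{c_j-\zeta}{1-c_j\zeta},\qquad g_j(\zeta;h_j)=\frac{c_j+\zeta}{1+c_j\zeta}.$$

For $x_j\in[\ell_j,h_j]$, this function is analytic and bounded by one on $|\zeta|\le1$. At $\zeta=0$, it is the constant $c_j$. At $\zeta=q$,

$$\frac{g_j(q;\ell_j)}{g_j(q;h_j)}=\frac{c_j(1-q^2)-q(1-c_j^2)}{c_j(1-q^2)+q(1-c_j^2)}=\frac{\sinh s-\sinh\sigma_j}{\sinh s+\sinh\sigma_j}=\frac{\ell_j}{h_j}.$$

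Hence the intercept of $g_j$, as a function of $x_j$, vanishes at $\zeta=q$. Define $F$ by

$$1-F(x)=\frac{q^{r+1}}{\prod_jc_j}\int_{|\zeta|=1}\Big(\frac{1-q\zeta}{q-\zeta}\Big)^{r+1}\prod_jg_j(\zeta;x_j)\,\frac{|d\zeta|}{2\pi}.\tag{5}$$

This polynomial is multilinear, and it is real by conjugate symmetry. The integrand has modulus at most one on $\mathcal B$, which gives the stated bound.

It remains to check that $F\in\mathcal F_r$. If $|T|<m-r$, the coefficient of $x_T$ in $\prod_jg_j$ contains at least $r+1$ intercepts as factors. These cancel the pole at $q$, so this coefficient of the integral is obtained by setting $\zeta=0$. That substitution turns the right side of (5) into the constant $1$. Thus the coefficient of $x_T$ in $F$ is zero. ∎

### 6.6 Inside the Window

Let $\operatorname{Ai}$ denote the Airy function, which is positive on $[0,\infty)$. The next argument uses the elementary direction of the duality of Nehari (1957).

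**Proposition 8.** *If $V\to\infty$ and $(r-R)(2/V)^{1/3}\to\delta\in[0,\infty)$, then*

$$\liminf W_r\ge2\int_0^\infty xe^{-x}\operatorname{Ai}(\delta+x)\,dx>0.$$

*Proof.* Use the weights of Proposition 6 with $\tau=0$. Properties (a) and (b), and hence (4), still hold. Let $F$ attain the minimum in Proposition 5, and put

$$M=\frac{\prod_j(\alpha_j+\beta_j)}{B^{m-r}},\qquad G=\frac{\Phi_F}{B^{m-r}}.$$

Applying (a) to the polynomials $1$ and $1-F$ gives $|M|\le1$ and $|M-G|\le W_r$ on the imaginary axis.

Let $\Lambda=(4V)^{1/3}$. By (4) and Cauchy's theorem, $\int G(iy/\Lambda)(1+iy)^{-2}dy=0$. Therefore

$$\pi W_r\ge\Big|\int_{\mathbb R}M(iy/\Lambda)(1+iy)^{-2}\,dy\Big|.\tag{6}$$

Near zero, $M(z)=B(z)^{r-R}\exp\sum_j\psi(\rho_j,z)$, where

$$\psi(\rho,z)=\log\Big(1+\frac{2\rho z(1+\rho z)}{1-z^2}\Big)+\rho\log B(z).$$

The two terms are $2\rho z+(2\rho-\frac43\rho^3)z^3+O(z^4)$ and $-2\rho z-\frac23\rho z^3+O(z^4)$. Moreover, $\psi$ is jointly analytic for $|\rho|<2$ and small $z$, and it vanishes identically at $\rho=0$ and $\rho=1$. Hence, uniformly in $\rho\in[0,1]$,

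$$\psi(\rho,z)=\rho(1-\rho^2)\big(\tfrac43z^3+O(|z|^4)\big).$$

It follows that $M(\xi/\Lambda)\to\exp(\xi^3/3-\delta\xi)$ for each fixed $\xi$. By dominated convergence, we may pass to the limit in the integral in (6).

In the limiting integral, move the line from $\xi=iy$ to $\xi=1+iy$. This is allowed because the exponential is bounded in the strip between them. Then use

$$(1+\xi)^{-2}=\int_0^\infty xe^{-x(1+\xi)}dx,\qquad \operatorname{Ai}(t)=\frac1{2\pi}\int_{\mathbb R}e^{\xi^3/3-t\xi}\,dy.$$

By Fubini's theorem, the limit equals $2\pi\int_0^\infty xe^{-x}\operatorname{Ai}(\delta+x)\,dx$. ∎

### 6.7 Proof of Theorem 2

Propositions 5 and 7 give attainment and the upper bound in (3). A minimizer in Proposition 5 satisfies $F(\ell)\ge1-W_r$ and $\|F\|\le1+W_r$. Proposition 6 then bounds $(1-W_r)/(1+W_r)$, and rearranging gives the lower bound in (3).

For the second part, note that

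$$\frac d{ds}\operatorname{artanh}(\rho\tanh s)=\frac\rho{1+(1-\rho^2)\sinh^2s},\qquad \frac d{ds}\operatorname{arsinh}(\rho\sinh s)\le\rho\sqrt{1+(1-\rho^2)\sinh^2s}.$$

For $0\le s\le1$ we have $\sinh^2s\le\frac32s^2$, so integration gives

$$\operatorname{artanh}(\rho\tanh s)\ge\rho s-\tfrac12\rho(1-\rho^2)s^3,\qquad \operatorname{arsinh}(\rho\sinh s)\le\rho s+\tfrac14\rho(1-\rho^2)s^3.\tag{7}$$

Suppose $V\ge1$. Taking $s=V^{-1/3}$ in (3) and writing $\Delta=(r-R)/V^{1/3}$, we get

$$\tanh(-\Delta-\tfrac12)\le W_r\le e^{1/4-\Delta}.$$

This proves both sufficiency statements.

Finally, suppose that $\Delta$ is bounded above along a subsequence. Then $r\le r':=\lceil R+\delta(V/2)^{1/3}\rceil$ for some fixed $\delta\ge0$. Since $m-R\ge V/2$, we eventually have $r'<m$. As $W_r\ge W_{r'}$, Proposition 8 shows that $W_r$ does not tend to zero. ∎

## 7 EVERY FACTOR MODEL IS CLOSE TO A HARD ONE

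Theorem 2 concerns the worst factor model. To describe a particular model, we assign a threshold to each vector of propensities:

$$R(x)=\sum_j\frac{h_j-x_j}{h_j+\ell_j},\qquad x\in\mathcal B.$$

For propensities in $[\varepsilon,1-\varepsilon]$, $R(p(u))$ is the expected number of causes that miss their targets given $U=u$, minus $\varepsilon m$. The contribution of units with $R(p(U))$ well below $r$ can always be recovered. The contribution of units well above $r$ can be hidden by an exponentially small subpopulation.

**Theorem 3.** *Fix $\delta\in(0,1)$, and put $\eta=2e^{-\delta^2m/2}$. For every factor model $P$ satisfying Assumption 1, the following hold.*

1. *$w_r(P)\le P\big(R(p(U))>r-\delta m\big)+C_\delta m^{-2}$.*
2. *Adding finitely many latent classes of total probability at most $\eta$ gives a model $P'$ that satisfies Assumption 1 and has*

$$w_r(P')\ge P\big(R(p(U))\ge r+\delta m\big)-2\eta.$$

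*Proof.* For $x\in\mathcal B$, let $X$ be a random vertex with independent coordinates and mean $x$. Then $F(x)=EF(X)$ for multilinear $F$. By Hoeffding's inequality, a deviation of $R(X)$ from $R(x)$ by $\delta m/2$ in a given direction has probability at most $\eta/2$.

*Part 1.* Put $\gamma_j=\ell_j/h_j$ and $b_j(\zeta)=(\zeta+\gamma_j)/(1+\gamma_j\zeta)$. Let $G(\zeta;x)$ be the product over $j$ of the affine functions of $x_j$ that equal $b_j(\zeta)$ at $\ell_j$ and $1$ at $h_j$. Their intercepts vanish at $\zeta=0$. So in the expansion $G=\sum_nG_n(x)\zeta^n$, we have $G_n\in\mathcal F_r$ for $n\le r$.

For $|t|<\pi$, we have $b_j(e^{it})=\exp\{2i\arctan(\rho_j\tan(t/2))\}$. Hence $|b_j(e^{it})-e^{i\rho_jt}|\le C|t|^3$ for all real $t$, with an absolute constant. At each vertex $v$, it follows that

$$|G(e^{it};v)-e^{iR(v)t}|\le Cm|t|^3.$$

Choose a smooth, compactly supported $\kappa:\mathbb R\to[0,1]$ that equals one on $[-1,-\delta/2]$ and zero on $[0,\infty)$. Write $\kappa(t)=\int k(\omega)e^{i\omega t}d\omega$, where $k$ decays rapidly. The polynomial $F=\sum_n\kappa((n-r)/m)G_n$ lies in $\mathcal F_r$, and

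$$F(v)=\int k(\omega)e^{-i\omega r/m}G(e^{i\omega/m};v)\,d\omega=\kappa\Big(\frac{R(v)-r}m\Big)+O_\delta(m^{-2}).$$

Averaging over $X$ shows that $|1-F(x)|\le1+O_\delta(m^{-2})$ on $\mathcal B$. It also shows that $|1-F(x)|\le\eta/2+O_\delta(m^{-2})$ when $R(x)\le r-\delta m$. Now apply (2).

*Part 2.* Let $J=\{u:R(p(u))\ge r+\delta m\}$. Apply Proposition 6 with $s=\delta$, using (7) and $\rho(1-\rho^2)\le1/2$. For $F\in\mathcal F_r$, this gives $|F(v)|\le(\eta/2)\|F\|$ at every vertex with $R(v)\ge r+\delta m/2$. Averaging over $X$ gives $|F(p(u))|\le\eta\|F\|$ for $u\in J$.

The functional $F\mapsto E[1_J(U)F(p(U))]$ therefore has norm at most $\eta$ on $\mathcal F_r$. By Hahn–Banach, it is represented by a signed measure $\nu$ on the vertices, with total variation $\eta'\le\eta$.

Adjoin the vertices as new latent classes with $p(v)=v$, and give $U$ the law $(P_U+|\nu|)/(1+\eta')$. Set $g=1_J$ on the old classes and $g=-\operatorname{sign}\nu$ on the new ones. This $g$ is feasible in (2), and its mean is at least

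$$\frac{P(U\in J)-\eta'}{1+\eta'}\ge P(U\in J)-2\eta.\qquad∎$$

## 8 DISCUSSION

### 8.1 Practical Implications

Our lower bounds hold with unlimited data, so they apply to every estimator and every adaptive choice among the available experiments. Even mild confounding of each cause can require manipulating a fixed fraction of all the causes.

Special factor models can do better, but the improvement may be fragile. Take the binary example with propensities in $[0.1,0.9]$ and $r/m\to2/3$. The width tends to zero by Proposition 4. By Theorem 3, an exponentially small contamination brings it arbitrarily close to $1/6$.

Above the threshold, the factor model need not be known. If $F=\sum_Tc_Tx_T$ is the polynomial in (5), then

$$\Big|\theta-\sum_Tc_Ty_T\Big|\le\|1-F\|,$$

and the coefficients depend on the model only through the propensity bounds. This is a statement about identification. The probabilities $y_T$ can be exponentially small, and we make no claim of efficient estimation, here or in the Gaussian example.

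### 8.2 Unique Factorizations

The lower bound also holds when the factorization is identified from the data. Take the model of Proposition 5, with $k$ classes and $m\ge3$. Split the non-target value of each cause into $k$ values, using an invertible, strictly positive $k\times k$ stochastic matrix whose rows are indexed by the class.

The $k$ conditional laws of each cause are now linearly independent, so the $k$-class factorization is unique up to labels (Kruskal, 1977). The functions $p_j$ have not changed, and neither has $w_r$.

### 8.3 Stronger Experiments

With binary causes, it does not help to observe a unit's natural causes before choosing at most $r$ of them to overwrite. If the natural vector misses the target exactly on a set $S$ with $|S|\le r$, its likelihood is

$$\prod_{j\notin S}p_j\prod_{j\in S}(1-p_j).$$

This polynomial already lies in $\mathcal F_r$, so the widths are the same for these designs.

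Two questions remain open. One is the exact limiting value of $W_r$ inside the critical window. The other is the sample size needed to attain a given width.
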